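# Confidence Regions of Minimax Expected Size at the Optimal Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schafer and Stark approximated confidence sets of minimax expected size by nested simulation, and proved that their estimate of the Bayes risk is uniformly consistent over a polytope of priors. This article finds the optimal simulation rates for dominated models with computable likelihood, when size is measured by a probability measure. With $N$ simulated datasets, $p$ vertices, and confidence level $1-\alpha$, an estimate without nesting has mean uniform error $O(\sqrt{pL/N})$, where $L=1+\log\min(p,1/\alpha)$. A second algorithm returns a confidence rule whose coverage, averaged over the simulation, is at least $1-\alpha$ at every parameter value. Its maximum risk over the polytope differs from the minimax risk by $O(\sqrt{p\log(ep)/N})$ in mean. The constants are absolute. For $\alpha\le1/4$, both rates are optimal in the worst case, even among adaptive methods; for the second, competing rules must have the same coverage guarantee and be computed before the data are seen. If the parameter set is compact and the likelihood is suitably smooth, the polytope can be replaced by the set of all priors, and both errors are $O(N^{-1/2})$.

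## 1. INTRODUCTION

The expected size of a confidence set is an integral of its probabilities of covering false values (Pratt 1961), so small sets come from powerful tests. Evans, Hansen, and Stark (2005) characterized the *minimax expected size* (MES) procedure in terms of tests against a least favorable mixture of alternatives. That mixture is rarely available in closed form.

Schafer and Stark (2009) (hereafter, SS) proposed a Monte Carlo approximation for problems in the physical sciences. They restrict the prior to a polytope $\Gamma$, draw $q$ null values, and simulate $n$ datasets from each. Their main result, Theorem 2 of SS, says that the estimated Bayes risk converges almost surely, uniformly over $\Gamma$, as $n,q\to\infty$. It assumes a common support and gives no rate. It concerns estimated risks, and does not bound the actual maximum risk of the computed rule. That rule has only approximate coverage, and its target is the $\Gamma$-minimax procedure rather than MES.

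We strengthen the theorem in each of these respects by changing the simulation design. Cost is measured by the total number $N$ of simulated datasets. As in SS, the likelihood must be computable.

1. For a polytope with $p$ vertices, Theorem 1 estimates the Bayes risk uniformly with mean error $O(\sqrt{pL/N})$, where $L=1+\log\min(p,1/\alpha)$. No support or moment condition is needed.
2. Theorem 2 constructs a rule with coverage at least $1-\alpha$ at every parameter value, counting the simulation as part of its randomization. The actual maximum risk over $\Gamma$ of the computed rule is within $O(\sqrt{p\log(ep)/N})$ of the $\Gamma$-minimax risk, in mean. All datasets are drawn from the $p$ vertices, although a continuum of null hypotheses may be tested.
3. Under a smoothness condition on a compact parameter set, both theorems hold for the class of all priors, with error $O(N^{-1/2})$. The target is then the MES risk itself.
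4. For $\alpha\le1/4$, Theorem 3 gives matching worst-case lower bounds, for methods that finish simulating before they see the data. For polytopes they match in $N$, $p$, and $\alpha$ jointly. For all priors they match in $N$.

Least favorable priors have been computed in many ways; see Kempthorne (1987) and Elliott, Müller, and Watson (2015). Bryan, McMahan, Schafer, and Schneider (2007) accelerated the solution of the sampled MES game. Following Freund and Schapire (1999), Aradillas Fernández et al. (2025a) and Montiel Olea and Zubova (2026) obtained guarantees for exponential weights when best responses can be computed.

Two recent papers are closest to Theorem 2. Aradillas Fernández (2026) applied exponential weights to a finite grid of alternatives in a Gaussian testing problem. His error bound has the same order as ours, and his test has exact size, but each Neyman–Pearson best response must be computed exactly. Aradillas Fernández et al. (2025b) updated Lagrange multipliers multiplicatively, by simulation, for finitely many nulls and one alternative. They simulate from every null at every step, their iteration count grows as $\alpha^{-2}$, and their test may exceed its nominal size.

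We borrow both kinds of update. The new ingredient is a recursion for critical values that enforces all the coverage constraints at once, at a cost independent of $\alpha$, without exact best responses or separate null simulations. Its coverage proof is a telescoping argument of the kind used by Gibbs and Candès (2021). Harrison (2012) had already shown, by a different device, that one importance sample can give valid confidence sets; he did not address minimax size.

Section 2 sets up the problem. Section 3 treats the Bayes risk, and Section 4 the confidence rule. Section 5 covers minimax regret, Section 6 states the lower bounds, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. PRELIMINARIES

Let $\{P_\theta:\theta\in\Theta\}$ have jointly measurable densities $f_\theta(x)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. For a prior $\pi$, put $f_\pi=\int f_\theta\,\pi(d\theta)$. Size is measured by a finite measure $\nu$ on $\Theta$, normalized so that $\nu(\Theta)=1$. Fix $\alpha\in(0,1)$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

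A *rule* is a measurable function $d:\Theta\times\mathcal X\to[0,1]$. Given data $X$ and an independent uniform variable $U$, it reports $\{\eta:d(\eta,X)\ge U\}$. Its expected size is
$$R(\theta,d)=\iint d(\eta,x)f_\theta(x)\,\mu(dx)\,\nu(d\eta).$$
Write $R_\pi(d)=\int R(\theta,d)\,\pi(d\theta)$ and $R_\Gamma(d)=\sup_{\pi\in\Gamma}R_\pi(d)$. Let $\mathcal D_\alpha$ be the set of rules with $\int d(\eta,x)f_\eta(x)\,\mu(dx)\ge1-\alpha$ for every $\eta$. The Bayes risk and the $\Gamma$-minimax risk are
$$B(\pi)=\inf_{d\in\mathcal D_\alpha}R_\pi(d),\qquad V_\Gamma=\inf_{d\in\mathcal D_\alpha}R_\Gamma(d).$$
Requiring coverage only for $\nu$-almost every $\eta$, as SS do, gives the same values. The function $B$ is concave, and $B\le V_\Gamma$ on $\Gamma$. When $\Gamma$ contains all priors, $V_\Gamma$ is the MES risk, written $V_\Theta$.

### 2.1 A Dual Formula

For a density $g$, let $\beta(\eta,g)$ be the infimum of $\int\phi g\,d\mu$ over $0\le\phi\le1$ with $\int\phi f_\eta\,d\mu\ge1-\alpha$. We use a standard form of the Neyman–Pearson lemma.

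**Lemma 1.** We have
$$\beta(\eta,g)=\max_{0\le c\le1/\alpha}\Big\{\int\min(g,cf_\eta)\,d\mu-\alpha c\Big\},\qquad B(\pi)=\int\beta(\eta,f_\pi)\,\nu(d\eta).$$

*Proof.* Integrating $\min(g,cf_\eta)\le\phi g+c(1-\phi)f_\eta$ shows that the expression in braces is at most $\beta$. Now let $c$ be the smallest $1-\alpha$ quantile of $g/f_\eta$ under $P_\eta$. Markov's inequality gives $c\le1/\alpha$. Equality holds for the $\phi$ that is one on $\{g<cf_\eta\}$, zero on $\{g>cf_\eta\}$, and constant on ties, with $\int\phi f_\eta\,d\mu=1-\alpha$. This choice is jointly measurable in $(\eta,x)$, which gives the second formula. ∎

### 2.2 Monte Carlo Methods

Following Kong, McCullagh, Meng, Nicolae, and Tan (2003), we treat the densities as known and $\mu$ as accessible only by simulation. A *method with budget $N$* knows $f,\nu,\Gamma,\alpha$ and makes at most $N$ simulator calls. Each call names some $\theta$ and receives a fresh draw from $P_\theta$. Calls may be randomized and may depend on earlier draws. Before the actual data are seen, the method returns either a function $\hat B$ on $\Gamma$ or a rule $\hat d$.

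The symbols $\mathbb E$ and $\mathbb P$ refer to the simulation. A method that returns a rule is *valid* if $\mathbb E\hat d\in\mathcal D_\alpha$ for every $\mu$ under which the $f_\theta$ are probability densities. This is the usual meaning of validity for a Monte Carlo test. For a valid method, $\mathbb ER_\Gamma(\hat d)\ge R_\Gamma(\mathbb E\hat d)\ge V_\Gamma$, and hence
$$\mathbb E|R_\Gamma(\hat d)-V_\Gamma|\le2\,\mathbb E(R_\Gamma(\hat d)-V_\Gamma)_+.\tag{1}$$

### 2.3 Two Classes of Priors

We work under either of two conditions.

**(P)** $\Gamma$ is the convex hull of priors $\delta_1,\dots,\delta_p$, not necessarily distinct. In this case put $h=p^{-1}\sum_vf_{\delta_v}$ and $L=1+\log\min(p,1/\alpha)$.

**(S)** $\Theta$ is a compact metric space and $\Gamma$ consists of all Borel priors. We are given a mixture $h=f_{\pi_0}$, a separable Hilbert space $\mathcal H$, a continuous map $a:\Theta\to\mathcal H$, a measurable map $b:\mathcal X\to\mathcal H$, and a finite $\Lambda$ such that
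$$f_\theta(x)=h(x)\langle a(\theta),b(x)\rangle,\qquad\|a(\theta)\|\le1,\qquad\int\|b\|^2h\,d\mu\le\Lambda^2.$$
Necessarily $\Lambda\ge1$.

Condition (S) expresses smoothness in the parameter. Suppose that $\Theta$ is a box in $\mathbb R^k$, $h>0$, and $f_\theta(x)$ has $s>k/2$ continuous derivatives in $\theta$, with
$$\sum_{|j|\le s}\iint\frac{(\partial_\theta^jf_\theta)^2}{h}\,d\mu\,d\theta<\infty.\tag{2}$$
Then (S) holds. Take $\mathcal H$ to be the Sobolev space of order $s$, with a rescaled norm. Let $a(\theta)$ represent evaluation at $\theta$, and let $b(x)$ be the function $\theta\mapsto f_\theta(x)/h(x)$.

For Gaussian data with fixed nonsingular covariance and smooth mean, (2) holds with $h=f_{\theta_0}$ for any $\theta_0$, because each integrand is a polynomial times a Gaussian function. This covers the supernova model of SS, whose parameter set is a box in the coordinates $(H_0,\Omega_mH_0^2)$.

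## 3. UNIFORM ESTIMATION OF THE BAYES RISK

Nesting can be costly even for one vertex. Take $\Theta=\{0,1\}$, $\nu$ uniform, and the prior concentrated at $1$. Let $f_1/f_0$ equal $r_+>1$ with $P_0$-probability $\alpha$, and $r_-\in(0,1)$ otherwise. Choose the truncation constant of SS larger than $r_+$. A null drawn at $1$ contributes $1-\alpha$ to their estimate. A null drawn at $0$ contributes
$$r_-(1-\alpha)+(r_+-r_-)(A/n-\alpha)_+,\qquad A\sim\mathrm{Bin}(n,\alpha).$$
The bias is of order $n^{-1/2}$ and the variance is of order $q^{-1}$. With $N=nq$, the root mean squared error is therefore at least of order $N^{-1/4}$.

We instead use one mixture importance sample (see Owen and Zhou 2000) for all nulls and all priors. Draw $X_1,\dots,X_N$ from $h$ and $T_1,\dots,T_q$ from $\nu$, all independently. No data are simulated at the $T_j$. Guided by Lemma 1, define
$$\hat\beta(\eta,\pi)=1\wedge\max_{0\le c\le1/\alpha}\Big\{\frac1N\sum_{i=1}^N\frac{\min\{f_\pi(X_i),cf_\eta(X_i)\}}{h(X_i)}-\alpha c\Big\},$$
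$$\hat B(\pi)=\frac1q\sum_{j=1}^q\hat\beta(T_j,\pi).$$

**Theorem 1.** (a) Under (P), with $q=N$,
$$\mathbb E\sup_{\pi\in\Gamma}|\hat B(\pi)-B(\pi)|\le C\sqrt{pL/N}.$$
The supremum exceeds its mean by more than $p\sqrt{x/N}$ with probability at most $e^{-x}$. In particular, it tends to zero almost surely as $N\to\infty$.

(b) Under (S), with $q=N^2$,
$$\mathbb E\sup_{\pi\in\Gamma}|\hat B(\pi)-B(\pi)|\le C\Lambda/\sqrt N.$$

*Proof.* See Section A.1.

**Corollary 1.** The same two bounds hold for $\mathbb E|\sup_\Gamma\hat B-V_\Gamma|$.

This follows from the duality $\sup_\Gamma B=V_\Gamma$. Under either condition, that identity is a consequence of (7) below, whose proof does not use Theorem 1.

## 4. CONSTRUCTING THE CONFIDENCE RULE

The Bayes rule for a nearly least favorable prior need not be nearly minimax (Aradillas Fernández et al. 2025a). We therefore average likelihood ratio tests over $M$ rounds, adjusting the prior and the critical values together. Write $\mathbb E_{t-1}$ for expectation given everything drawn before round $t$.

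### 4.1 Updating the Critical Values

In round $t$, let $\pi_t$ be a prior determined by the earlier rounds, and let $X_t$ be a fresh draw from $f_{\pi_t}$. Put $\lambda=1/(\alpha\sqrt M)$. For every $\eta\in\Theta$, start from $c_1(\eta)=1/\alpha$ and define
$$
\begin{aligned}
d_t(\eta,x)&=\mathbf 1\{f_{\pi_t}(x)\le c_t(\eta)f_\eta(x)\},\\
G_t(\eta)&=\{1-d_t(\eta,X_t)\}\,f_\eta(X_t)/f_{\pi_t}(X_t),\\
c_{t+1}(\eta)&=\max\{\lambda,\ c_t(\eta)e^{\lambda(G_t(\eta)-\alpha)}\}.
\end{aligned}\tag{3}
$$
The output is
$$\hat d=\frac1M\sum_{t=1}^Md_t,\qquad\bar\pi=\frac1M\sum_{t=1}^M\pi_t.$$
Only the pairs $(\pi_t,X_t)$ need be stored. To test a new value $\eta$, one runs (3) on these pairs.

Let $e_t(\eta)=\int\{1-d_t(\eta,x)\}f_\eta(x)\,\mu(dx)$ be the noncoverage probability of $d_t$. Since $f_{\pi_t}>c_tf_\eta\ge0$ wherever $d_t$ rejects,
$$\mathbb E_{t-1}G_t(\eta)=e_t(\eta),\qquad0\le c_t(\eta)G_t(\eta)\le1.\tag{4}$$
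This is why no assumption on supports or likelihood ratios is needed.

**Lemma 2.** For every $\eta$ and every realization, $\lambda\le c_t\le1/\alpha$ and
$$\sum_{t=1}^MG_t\le\alpha M,\qquad\sum_{t=1}^Mc_t(\alpha-G_t)\le4\sqrt M.$$

*Proof.* Put $z_t=\lambda(G_t-\alpha)$. The function $c\mapsto ce^{\lambda/c}$ is nondecreasing on $[\lambda,\infty)$. If $c_t\in[\lambda,1/\alpha]$, then (4) gives
$$c_te^{z_t}\le c_te^{\lambda/c_t}e^{-\lambda\alpha}\le1/\alpha.$$
The range of $c_t$ follows by induction. Since $z_t\le\log c_{t+1}-\log c_t$ and $c_{M+1}\le c_1$, we get $\sum_tz_t\le0$. This is the first inequality.

Next, $-\lambda\alpha\le z_t\le1$. Thus $c_te^{z_t}\ge\lambda-\lambda^2\alpha$ and $e^{z_t}\le1+z_t+z_t^2$, so
$$c_{t+1}\le c_t(1+z_t+z_t^2)+\lambda^2\alpha.$$
Also, $c_tz_t^2\le\lambda^2c_t(G_t^2+\alpha^2)\le\lambda^2(G_t+\alpha)$. Therefore
$$\lambda c_t(\alpha-G_t)\le c_t-c_{t+1}+\lambda^2(G_t+2\alpha).$$
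Summing and using the first inequality gives
$$\sum_tc_t(\alpha-G_t)\le\frac1{\alpha\lambda}+3\lambda\alpha M=4\sqrt M.\qquad∎$$

### 4.2 Updating the Prior

Each round also draws an independent $T_t\sim\nu$.

*Under (P).* Assume $N\ge p$ and set $M=\lfloor N/p\rfloor$. Start with uniform weights $w_1$, and let $\pi_t=\sum_vw_{tv}\delta_v$. In round $t$:

1. Draw $Y_{tv}$ from $f_{\delta_v}$ for each $v$.
2. Independently choose an index with probabilities $w_t$, and use the corresponding $Y_{tv}$ as $X_t$.
3. Put $\xi_{tv}=d_t(T_t,Y_{tv})$ and $w_{t+1,v}\propto w_{tv}\exp(\xi_{tv}\sqrt{8(\log p)/M})$.

*Under (S).* Assume $N\ge2$ and set $M=\lfloor N/2\rfloor$. Put $a(\pi)=\int a\,d\pi$, and start from any $\pi_1$. We use projected gradient ascent (Zinkevich 2003) on the compact convex set $a(\Gamma)$. In round $t$:

1. Draw $X_t$ from $f_{\pi_t}$ and $Y_t$ from $h$.
2. Put $\xi_t=d_t(T_t,Y_t)b(Y_t)$.
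3. Choose $\pi_{t+1}$ so that $a(\pi_{t+1})$ is the projection of $a(\pi_t)+\gamma\xi_t$ onto $a(\Gamma)$, where $\gamma=2/(\Lambda\sqrt M)$.

The last step uses no simulation. The choice can be made measurably, because a continuous surjection between compact metric spaces has a Borel right inverse.

### 4.3 Coverage and Risk

**Theorem 2.** Both algorithms use at most $N$ datasets and have the following properties.

(a) They are valid. Moreover, for each $\eta$ and $\epsilon>0$, the noncoverage probability of the computed rule satisfies
$$\mathbb P\Big\{\frac1M\sum_te_t(\eta)>(1+\epsilon)\alpha\Big\}\le\exp\{-\sqrt M(\epsilon-\log(1+\epsilon))\}.$$

(b) Under (P), for each $x>0$, with probability at least $1-e^{-x}$,
$$R_\Gamma(\hat d)\le B(\bar\pi)+\frac{4+3\sqrt{x+\log p}}{\sqrt M}.\tag{5}$$

(c) Put $\epsilon_N=10\sqrt{p\log(ep)/N}$ under (P), and $\epsilon_N=15\Lambda/\sqrt N$ under (S). Then
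$$\mathbb E|R_\Gamma(\hat d)-V_\Gamma|\le2\epsilon_N,\tag{6}$$
$$0\le V_\Gamma-\mathbb EB(\bar\pi)\le\epsilon_N.\tag{7}$$

*Proof.* See Section A.2.

Under (S), the theorem concerns the MES risk directly. Without smoothness, that risk can still be approached through polytopes.

**Corollary 2.** Assume (P), and suppose that every $P_\theta$ is within total variation distance $\epsilon$ of some mixture $f_\pi$ with $\pi\in\Gamma$. Then
$$\mathbb E\Big(\sup_\theta R(\theta,\hat d)-V_\Theta\Big)_+\le\epsilon+2\epsilon_N.$$

*Proof.* The function $x\mapsto\int\hat d(\eta,x)\,\nu(d\eta)$ takes values in $[0,1]$, so $\sup_\theta R(\theta,\hat d)\le R_\Gamma(\hat d)+\epsilon$. Now use $V_\Gamma\le V_\Theta$ and (6). ∎

If $\Theta$ is compact and $\theta\mapsto P_\theta$ is continuous in total variation, the bound tends to zero for suitable polytopes that grow slowly with $N$.

## 5. MINIMAX REGRET

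Assume (P), and let $\ell_1,\dots,\ell_p\in[0,1]$ be given. In the weight update, replace $\xi_{tv}$ by $(1+\xi_{tv}-\ell_v)/2$. The rule remains valid. Section A.2 shows that, with probability at least $1-e^{-x}$,
$$\max_v\{R_{\delta_v}(\hat d)-\ell_v\}\le\inf_{d\in\mathcal D_\alpha}\max_v\{R_{\delta_v}(d)-\ell_v\}+\frac{4+4\sqrt{x+\log p}}{\sqrt M}.\tag{8}$$

Regret at the vertices corresponds to $\ell_v=B(\delta_v)$. These numbers can be replaced by estimates $\hat B(\delta_v)$ from an independent run, which adds at most $2\sup_\Gamma|\hat B-B|$ to (8). Since $L\le\log(ep)$, Theorem 1 shows that $2N$ datasets give mean excess regret $O(\sqrt{p\log(ep)/N})$.

## 6. LOWER BOUNDS

**Theorem 3.** Let $\alpha\le1/4$ and $p,N\ge1$. Consider methods with budget $N$, as defined in Section 2.2.

(a) For every method returning $\hat B$, some model satisfying (P) has
$$\mathbb E\sup_\Gamma|\hat B-B|\ge\kappa\min\{1,\sqrt{pL/N}\}.$$

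(b) For every valid method returning $\hat d$, some model satisfying (P) has
$$\mathbb E(R_\Gamma(\hat d)-V_\Gamma)_+\ge\kappa\min\{1,\sqrt{p\log(ep)/N}\}.$$

(c) Both statements hold with (P) replaced by (S) with $\Lambda=17$, and with the lower bound $\kappa/\sqrt N$.

*Proof.* See Section A.3.

Thus, for $\alpha\le1/4$ and $\epsilon$ below an absolute constant, the worst-case number of datasets needed for mean error $\epsilon$ is of exact order $pL/\epsilon^2$ for the Bayes risk. For the confidence rule it is of exact order $p\log(ep)/\epsilon^2$.

## 7. CONCLUSION

When the likelihood is computable, confidence sets of nearly minimax expected size require neither nested simulation nor a concession on coverage. One collection of datasets calibrates every null hypothesis, at a cost that is optimal for polytopes in the sense of Theorem 3. For smooth models, the MES risk itself is attained at the rate $N^{-1/2}$.

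The bounds count simulated datasets, not likelihood evaluations or optimization, and errors are measured as fractions of $\nu(\Theta)$. The constant $\Lambda$ can be large, and we do not claim that the dependence on it is optimal. The lower bounds use models without a common support. They concern the rule actually computed, and do not cover methods that simulate after seeing the data.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

For a class $\mathcal F$ of functions on $\mathcal X$ and independent random signs $\varepsilon_i$, put
$$\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\sum_i\varepsilon_i\phi(X_i),\qquad W(\mathcal F)=\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\phi(X_i)-\mathbb E\phi\Big|,$$
where $\mathbb E\phi=\int\phi h\,d\mu$. We use four standard facts; see Boucheron, Lugosi, and Massart (2013, chaps. 11, 12, and 15).

1. *Symmetrization.* If $0\in\mathcal F$, then $\mathbb EW(\mathcal F)\le4\operatorname{Rad}(\mathcal F)/N$.
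2. *Contraction.* The class $\{\min(\phi,\psi):\phi\in\mathcal F,\psi\in\mathcal F'\}$ has complexity at most $\operatorname{Rad}(\mathcal F)+\operatorname{Rad}(\mathcal F')$. This follows by writing $2\min(\phi,\psi)=\phi+\psi-|\phi-\psi|$.
3. *Talagrand's inequality.* If $0\le\phi\le p$ and $\mathbb E\phi^2\le p$ on $\mathcal F$, then
$$\mathbb P\{W>2\mathbb EW+C\sqrt{px/N}+Cpx/N\}\le e^{-x}.$$
4. *Rosenthal's inequality.* For iid $A_i\ge0$ and integers $k\ge1$,
$$\mathbb E\Big(\sum_{i=1}^NA_i\Big)^k\le C^k\{(N\mathbb EA_1)^k+k^kN\mathbb EA_1^k\}.$$

We also use Dudley's entropy bound, in its expectation and tail forms (Vershynin 2018, sec. 8.1).

**Lemma 3.** Suppose $\mathcal F$ is totally ordered pointwise and $0\le\phi\le F$ for all $\phi\in\mathcal F$. For $r\ge1$,
$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_i\varepsilon_i\phi(X_i)\Big|^r\le(Cr)^{r/2}\,\mathbb E\Big(\sum_iF(X_i)^2\Big)^{r/2}.$$

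*Proof.* Adjoin zero to $\mathcal F$, condition on the sample, and put $\|\phi\|^2=\sum_i\phi(X_i)^2$. If $0\le\phi\le\psi$, then $\|\psi-\phi\|^2\le\|\psi\|^2-\|\phi\|^2$. Grouping functions by squared norm therefore covers $\mathcal F$ by at most $1+u^{-2}$ sets of diameter at most $u\|F\|$. By Dudley's bound, the supremum exceeds $C(1+x)\|F\|$ with probability at most $2e^{-x^2}$. Integrating this tail gives the result. ∎

*Proof of (a).* Put $m=\min(p,1/\alpha)$ and $r=4\lceil L\rceil$. The error is at most one, so we may assume $N\ge rp$ when bounding its mean.

Fix $\eta$ and define
$$\rho_v=f_{\delta_v}/h,\qquad H_c=\min(p,cf_\eta/h),\qquad H=H_{1/\alpha}.$$
Then $\sum_v\rho_v=p$, $\mathbb E\rho_v=1$, and $\mathbb EH\le m$. Let $w$ range over nonnegative vectors with $\sum_vw_v\le1$. By Lemma 1, $\sup_\pi|\hat\beta(\eta,\pi)-\beta(\eta,f_\pi)|$ is at most $W$ of the class
$$\phi_{w,c}=\min\Big(\sum_vw_v\rho_v,\ H_c\Big),\qquad0\le c\le1/\alpha.$$
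These functions lie in $[0,p]$ and have second moment at most $p$. Moreover,
$$\phi_{w,c}=\min(\psi_w,H_c),\qquad\text{where }\psi_w=\sum_v\min(w_v\rho_v,H).\tag{A.1}$$
Indeed, if any summand is truncated, both sums are at least $H\ge H_c$.

*Step 1: the weights.* We show that
$$\operatorname{Rad}\{\psi_w\}\le C\sqrt{rpN}.\tag{A.2}$$
Put
$$F_{v,t}=\min(t\rho_v,H),\qquad Z_v(t)=\sum_i\varepsilon_iF_{v,t}(X_i),\qquad S_v=\sup_{0<t\le1}\frac{|Z_v(t)|}{t^{1-1/r}}.$$
Hölder's inequality gives
$$\sum_vZ_v(w_v)\le\sum_vw_v^{1-1/r}S_v\le\Big(\sum_vS_v^r\Big)^{1/r}.$$
In the rest of this step, sums over $t$ run over $1,1/2,1/4,\dots$. We have $S_v^r\le\sum_t(t/2)^{1-r}\sup_{s\le t}|Z_v(s)|^r$. Lemma 3 and Rosenthal's inequality then give
$$\mathbb ES_v^r\le C^r\sum_tt^{1-r}\big\{(rN\,\mathbb EF_{v,t}^2)^{r/2}+r^rN\,\mathbb EF_{v,t}^r\big\}.$$

Let $u_v=\mathbb E(\rho_vH)/p$, so that $\sum_vu_v\le m$. Note that $\sum_t\min(t,u^2/t)\le4u$ for every $u\ge0$. Since $\mathbb EF_{v,t}^2\le pt^2\min(1,u_v/t)$ and $r\ge4$,
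$$\sum_tt^{1-r}(\mathbb EF_{v,t}^2)^{r/2}\le p^{r/2}\sum_t\min(t,u_v^2/t)\le4p^{r/2}u_v.$$
The same estimate, applied pointwise with $u=H/\rho_v$ where $\rho_v>0$, gives
$$\sum_tt^{1-r}\,\mathbb EF_{v,t}^r\le4\,\mathbb E(\rho_v^{r-1}H)\le4p^{r-1}u_v.$$
Consequently,
$$\sum_v\mathbb ES_v^r\le C^rm\{(rpN)^{r/2}+r^rNp^{r-1}\}.$$
Because $N\ge rp$, the second term in braces is at most $r$ times the first. Also $m^{1/r}\le e$. Jensen's inequality now gives (A.2).

*Step 2: the critical value.* The function $c\mapsto\mathbb EH_c$ is continuous and nondecreasing. Split $[0,1/\alpha]$ into at most $\lceil m\rceil$ intervals, on each of which it increases by at most one. On such an interval $[c',c'']$, we have $\mathbb E(H_{c''}-H_{c'})^2\le p$. Subtracting a fixed function does not change $\operatorname{Rad}$, so Lemma 3 gives
$$\operatorname{Rad}\{H_c:c'\le c\le c''\}\le C\sqrt{pN}.$$

By (A.1), (A.2), contraction, and symmetrization, the subclass $\{\phi_{w,c}:c'\le c\le c''\}$ has $\mathbb EW\le C\sqrt{rp/N}$. Apply Talagrand's inequality to each subclass, take a union bound, and integrate. Since $\log(e\lceil m\rceil)\le r\le N/p$, we obtain
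$$\mathbb E\sup_\pi|\hat\beta(\eta,\pi)-\beta(\eta,f_\pi)|\le C\sqrt{pL/N}.\tag{A.3}$$

*Step 3: the null values.* The $T_j$ are independent of the $X_i$. So (A.3) also bounds the mean uniform distance between $\hat B(\pi)$ and $q^{-1}\sum_j\beta(T_j,f_\pi)$.

As a function of the weights of $\pi$, $\beta(\eta,f_\pi)$ is an infimum of linear functions with coefficients in $[0,1]$. It is therefore 1-Lipschitz in $\ell_1$. Hence the functions $\eta\mapsto\beta(\eta,f_\pi)$ have uniform covering numbers at most $(3/u)^p$ at radius $u\le1$. Symmetrization and Dudley's bound give
$$\mathbb E\sup_\pi\Big|\frac1q\sum_j\beta(T_j,f_\pi)-B(\pi)\Big|\le C\sqrt{p/q}.$$
This proves the bound on the mean.

Finally, changing one $X_i$ changes $\hat B$ uniformly by at most $p/N$, and changing one $T_j$ changes it by at most $1/N$. The bounded differences inequality gives the tail bound. Almost sure convergence follows from Borel–Cantelli. ∎

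*Proof of (b).* Now $f_\pi/h=\langle a(\pi),b\rangle\le\|b\|$, where $a(\pi)=\int a\,d\pi$. These functions, together with zero, have complexity at most
$$\mathbb E\Big\|\sum_i\varepsilon_ib(X_i)\Big\|\le\Lambda\sqrt N.$$
For fixed $\eta$, the functions $\min(\|b\|,cf_\eta/h)$ have complexity at most $C\Lambda\sqrt N$, by Lemma 3. Contraction, symmetrization, and integration over $\eta$ give
$$\mathbb E\sup_\pi\Big|\int\hat\beta(\eta,\pi)\,\nu(d\eta)-B(\pi)\Big|\le C\Lambda/\sqrt N.$$

Next condition on the $X_i$, and put $A=N^{-1}\sum_i\|b(X_i)\|$. The function $\hat\beta(\cdot,\pi)$ takes values in $[0,A]$. It depends on $\pi$ only through $y=(f_\pi(X_i)/h(X_i))_{i\le N}$, and it is 1-Lipschitz in $y$ for the norm $N^{-1}\|y\|_1$. In that norm, $y$ has length at most $A$. The covering numbers are thus at most $(3A/u)^N$. By Dudley's bound, replacing $\nu$ by the sample $T_1,\dots,T_q$ adds mean error at most $CA\sqrt{N/q}$. Since $\mathbb EA\le\Lambda$ and $q=N^2$, the result follows. ∎

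### A.2 Proof of Theorem 2

*Coverage.* By (4) and Lemma 2, $\mathbb E\sum_te_t(\eta)=\mathbb E\sum_tG_t(\eta)\le\alpha M$ for every $\eta$. This is validity, and it holds for any way of updating the priors.

Since $\lambda G_t\in[0,1]$, convexity gives, for $s>0$,
$$\mathbb E_{t-1}e^{-s\lambda G_t}\le\exp\{-(1-e^{-s})\lambda e_t\}.$$
Hence
$$\mathbb E\exp\Big\{(1-e^{-s})\lambda\sum_te_t-s\lambda\sum_tG_t\Big\}\le1.$$
We have $\lambda\sum_tG_t\le\lambda\alpha M=\sqrt M$. Markov's inequality with $s=\log(1+\epsilon)$ completes (a).

*Risk under the priors $\pi_t$.* By the definition of $d_t$ and Lemma 1,
$$\int d_t(\eta,x)f_{\pi_t}(x)\,\mu(dx)=\int\min(f_{\pi_t},c_tf_\eta)\,d\mu-c_te_t\le\beta(\eta,f_{\pi_t})+c_t(\alpha-e_t).$$
Put $\zeta_t=\int c_tG_t\,d\nu$. By (4), $\zeta_t\in[0,1]$ and $\mathbb E_{t-1}\zeta_t=\int c_te_t\,d\nu$. Integrate over $\eta$ and sum over $t$. Lemma 2 and the concavity of $B$ give
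$$\sum_tR_{\pi_t}(d_t)\le MB(\bar\pi)+4\sqrt M+\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t).\tag{A.4}$$

*Condition (P).* For gains in $[0,1]$, exponential weights with our step size satisfies
$$\max_v\sum_t(\xi_{tv}-\langle w_t,\xi_t\rangle)\le\sqrt{M(\log p)/2}\tag{A.5}$$
(Cesa-Bianchi and Lugosi 2006, theorem 2.2). Also, $\mathbb E_{t-1}\xi_{tv}=R_{\delta_v}(d_t)$. Put $D_{tv}=\zeta_t+\langle w_t,\xi_t\rangle-\xi_{tv}$, which lies in $[-1,2]$. Combining (A.4) and (A.5),
$$MR_{\delta_v}(\hat d)\le MB(\bar\pi)+4\sqrt M+\sqrt{M(\log p)/2}+\sum_t(D_{tv}-\mathbb E_{t-1}D_{tv}).$$
By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-e^{-x}$ the last sum is at most $3\sqrt{M(x+\log p)/2}$ for all $v$. This proves (5).

Integrating (5) and using $M\ge N/(2p)$ gives
$$\mathbb E(R_\Gamma(\hat d)-B(\bar\pi))_+\le\frac{4+3\sqrt{\log(ep)}}{\sqrt M}\le\epsilon_N.$$

With the offsets of Section 5, (A.5) holds for $\xi_{tv}-\ell_v$ with its right side doubled. The martingale is unchanged. The term $B(\bar\pi)$ becomes $B(\bar\pi)-\langle\bar w,\ell\rangle$, where $\bar w=M^{-1}\sum_tw_t$. This is at most the infimum in (8), which proves (8).

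*Condition (S).* Write $a_t=a(\pi_t)$ and $\bar\xi_t=\mathbb E_{t-1}\xi_t$. Then $R(\theta,d_t)=\langle a(\theta),\bar\xi_t\rangle$. Projection does not increase distances to points of $a(\Gamma)$, so
$$\|a_{t+1}-a(\theta)\|^2\le\|a_t-a(\theta)\|^2-2\gamma\langle a(\theta)-a_t,\xi_t\rangle+\gamma^2\|\xi_t\|^2.$$
Sum over $t$ and use $\|a_1-a(\theta)\|\le2$. For all $\theta$ simultaneously,
$$MR(\theta,\hat d)-\sum_tR_{\pi_t}(d_t)\le\frac2\gamma+\frac\gamma2\sum_t\|\xi_t\|^2+\Big\|\sum_t(\xi_t-\bar\xi_t)\Big\|+\Big|\sum_t\langle a_t,\xi_t-\bar\xi_t\rangle\Big|.$$
Martingale differences are orthogonal, and $\mathbb E\|\xi_t\|^2\le\Lambda^2$. So each of the four terms has mean at most $\Lambda\sqrt M$. The martingale in (A.4) has mean absolute value at most $\sqrt M/2$. Since $\Lambda\ge1$ and $M\ge N/3$,
$$\mathbb E(R_\Gamma(\hat d)-B(\bar\pi))_+\le\frac{4\Lambda+4.5}{\sqrt M}\le\epsilon_N.$$

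Under either condition, $B(\bar\pi)\le V_\Gamma\le\mathbb ER_\Gamma(\hat d)$. Together with (1), these bounds give (6) and (7). ∎

### A.3 Proof of Theorem 3

*The models.* Fix $\sigma\in(0,1]$. Let $\Theta=\{1,\dots,p\}\cup\{\eta_1,\dots,\eta_{16}\}$. Let $\nu$ be uniform on the $\eta_j$, and let $\delta_v$ be the point mass at $v$.

The sample space consists of points $x_v,x_v',x_{vj},o_j$, for $v\le p$ and $j\le16$. For an unknown $s\in[5/8,7/8]^p$, put
$$\mu\{x_v\}=s_v,\qquad\mu\{x_v'\}=\mu\{x_{vj}\}=1-s_v,\qquad\mu\{o_j\}=1.$$
The density $f_v$ is the indicator of $\{x_v,x'_v\}$. The density $f_{\eta_j}$ equals $\sigma/p$ at $x_v$ and $x_{vj}$ for every $v$, equals $1-\sigma$ at $o_j$, and vanishes elsewhere.

The densities do not depend on $s$. Every simulator call can be answered using independent randomization and at most one flip of one of $p$ coins, with biases $s_1,\dots,s_p$.

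For a rule $d$, put $y_v=\int d(\eta,x_v)\,\nu(d\eta)$. Then $R(v,d)\ge s_vy_v$. If $d\in\mathcal D_\alpha$, then
$$\frac\sigma p\sum_vs_v(1-y_v)\le\alpha.\tag{A.6}$$
Conversely, let $y\in[0,1]^p$ satisfy (A.6). Define $d(\eta_j,\cdot)$ to be $y_v$ at $x_v$, one at $o_j$ and at each $x_{vj}$, and zero elsewhere. Set $d(v,\cdot)=1$. This rule is in $\mathcal D_\alpha$ and has
$$R(v,d)=s_vy_v,\qquad R(\eta_j,d)\le\frac1{16}+\frac\sigma p\sum_vs_vy_v.\tag{A.7}$$

It suffices to bound the errors on average over a random $s$. From now on, $\mathbb E$ includes that average.

**Lemma 4.** There are a distribution for $s$ and an absolute constant $\kappa_0>0$ with the following property. For any adaptive method using at most $N$ flips, there is a $\sigma$-field $\mathcal G$, on an enlarged probability space, such that:

1. The output is $\mathcal G$-measurable. Given $\mathcal G$, the $s_v$ are independent and continuously distributed, with medians $\tilde s_v$.
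2. There is a $\mathcal G$-measurable index set $I$ with $\mathbb P(|I|\ge p/4)\ge3/4$.
3. For $v\in I$, $g\ge1$, and either sign,
$$\mathbb P\{\pm(s_v-\tilde s_v)\ge\tau_g\mid\mathcal G\}\ge\frac{\kappa_0}g,\qquad\tau_g=\kappa_0\min\{1,\sqrt{p\log(eg)/N}\}.$$

*Proof.* Let $\Phi$ be the standard normal cdf, and take $s_v=5/8+\Phi(Z_v)/4$ with the $Z_v$ iid standard normal. Generate each flip of coin $v$ from a fresh $N(Z_v,1)$ observation, as follows. Report one with probability $5/8$ and zero with probability $1/8$. Otherwise report whether the observation is positive.

Let $\mathcal G$ be generated by these observations and all auxiliary randomization. The likelihood factors over $v$, even for adaptive sampling. So, given $\mathcal G$, the $Z_v$ are independent normal variables with means $\bar z_v$ and variances $1/(1+n_v)$, where $n_v$ counts the flips of coin $v$.

Put $I=\{v:n_v\le2N/p,\ |\bar z_v|\le4\}$. At most $p/2$ indices fail the first condition. Since $\mathbb E\bar z_v^2\le1$, the expected number failing the second is at most $p/16$. Markov's inequality gives item 2.

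Finally, let $u=\min\{1,\sqrt{\log(eg)/(1+2N/p)}\}$. For $v\in I$,
$$\mathbb P\{\pm(Z_v-\bar z_v)\ge u\mid\mathcal G\}\ge1-\Phi(\sqrt{\log(eg)})\ge\kappa/g.$$
We have $u^2\ge\frac13\min\{1,p\log(eg)/N\}$, and $\Phi'$ is bounded below on $[-5,5]$. Item 3 follows. ∎

*Proof of (a).* Vertices may be repeated, so at the cost of a constant we may assume that $p$ is a power of two. If $p=1$, take $\sigma=2\alpha$. Then $B(\delta_1)=s_1-1/2$, and Lemma 4 with $g=1$ gives the result.

For $p\ge2$, let $k$ be the least of $1,2,4,\dots$ with $k\ge2\alpha p$. Put $\sigma=2\alpha p/k$ and $g=p/k$. Then $g\ge2$ and $g\ge\min(p,1/\alpha)/4$, so $\log(eg)\ge L/3$. If $\pi_S$ is uniform on a set $S$ of $k$ vertices, (A.6) and (A.7) give
$$B(\pi_S)=\frac1k\sum_{v\in S}s_v-\frac12.$$

Let $s'$ be a conditionally independent copy of $s$ given $\mathcal G$, and put $\Delta_v=s_v-s_v'$. The estimate has the same mean error for $s'$ as for $s$. Partition the vertices into $k$ blocks $J$ of size $g$, and form $S$ by choosing the largest $\Delta_v$ in each block. The triangle inequality gives
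$$2\,\mathbb E\sup_\Gamma|\hat B-B|\ge\frac1k\sum_J\mathbb E\max_{v\in J}\Delta_v.\tag{A.8}$$

Condition on $\mathcal G$. The $\Delta_v$ are independent and symmetric, and each block has at least two members. Hence, for $t>0$, the probability that $\max_J\Delta_v<-t$ is at most half the probability that $\max_J\Delta_v>t$. For $v\in I$, the event $\Delta_v\ge\tau_g$ has probability at least $\kappa_0/(2g)$. Thus
$$\mathbb E\Big[\max_J\Delta_v\,\Big|\,\mathcal G\Big]\ge\frac{\tau_g}2\Big\{1-\Big(1-\frac{\kappa_0}{2g}\Big)^{|I\cap J|}\Big\}\ge\kappa\tau_g\frac{|I\cap J|}g.$$
The right side of (A.8) is therefore at least $\kappa\tau_g\,\mathbb E|I|/p\ge3\kappa\tau_g/16$. ∎

*Proof of (b).* Take $\sigma=2\alpha$. By (A.6) and (A.7), the $\Gamma$-minimax risk is
$$V=\frac1p\sum_vs_v-\frac12\in[1/8,3/8],$$
attained at $y_v=V/s_v$.

Now let $y$ correspond to $\hat d$. Put $Q=\max_vs_vy_v$ and $\epsilon=\mathbb E(Q-V)_+$. Since $R_\Gamma(\hat d)\ge Q$, it suffices to bound $\epsilon$ below. Validity gives $p^{-1}\sum_v\mathbb E(s_vy_v-V)\ge0$. Consequently,
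$$\frac1p\sum_v\mathbb E|s_vy_v-V|\le2\epsilon,\qquad\frac1p\sum_v\mathbb E(Q-s_vy_v)\le\epsilon.\tag{A.9}$$

If $p=1$, the first inequality implies $\mathbb E|1-y_1-1/(2s_1)|\le4\epsilon$. The function $s\mapsto1/(2s)$ has slope at least $1/2$ in absolute value on $[5/8,7/8]$. Lemma 4 therefore gives $\epsilon\ge\kappa/\sqrt N$. Repeating the vertex settles all $p\le8$.

Let $p\ge9$. We may assume $\epsilon\le2^{-10}$. If $y_v<1/16$, then $|s_vy_v-V|\ge1/16$. By (A.9), the expected number of such indices is at most $p/32$. So, with probability at least $1/2$, the $\mathcal G$-measurable set
$$I'=\{v\in I:y_v\ge1/16\}$$
has at least $p/8$ members, and hence at least two.

On that event, sort $I'$ by $\tilde s_vy_v$. This gives a number $z$ and a partition $I'=I_+\cup I_-$, with $|I_\pm|\ge p/24$, such that $\tilde s_vy_v\ge z$ on $I_+$ and $\tilde s_vy_v\le z$ on $I_-$.

Given $\mathcal G$, some $v\in I_+$ has $s_v\ge\tilde s_v+\tau_p$ with probability at least $1-(1-\kappa_0/p)^{p/24}\ge\kappa$. In that case $Q\ge z+\tau_p/16$. Independently of this event, each $v\in I_-$ has $s_vy_v\le z$ with probability at least $1/2$. The terms in the second sum in (A.9) are nonnegative, so
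$$\epsilon\ge\frac12\cdot\frac1{24}\cdot\frac\kappa2\cdot\frac{\tau_p}{16}.\qquad∎$$

*Proof of (c).* Use the model with $p=1$ and $\sigma=2\alpha\le1/2$, and let $\Gamma$ contain all priors. Condition (S) holds with $\mathcal H=\mathbb R^{17}$, with $a(\theta)$ the coordinate vectors, $h$ the average of the 17 densities, and $b=(f_\theta/h)_{\theta\in\Theta}$. Indeed, $\|b\|\le17$.

For the rule attaining $V$ above, (A.7) gives $R(\eta_j,d)\le1/16+V/2\le V$. Hence $V_\Theta=V$. Enlarging $\Gamma$ thus leaves the minimax risk unchanged, and can only increase the errors in (a) and (b). Their bounds for $p=1$ complete the proof. ∎

## REFERENCES

Aradillas Fernández, A. (2026), "Approximate Minimax Regret for Conditionally Similar Tests," arXiv:2611.06557.

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J., and Tan, L. (2025a), "Epsilon-Minimax and Epsilon-Maximin Solutions of Statistical Decision Problems," arXiv:2509.08107.

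——— (2025b), "Approximate Least-Favorable Distributions and Nearly Optimal Tests via Stochastic Mirror Descent," arXiv:2511.16925.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Bryan, B., McMahan, H. B., Schafer, C. M., and Schneider, J. (2007), "Efficiently Computing Minimax Expected-Size Confidence Regions," in *Proceedings of the 24th International Conference on Machine Learning*.

Cesa-Bianchi, N., and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge University Press.

Elliott, G., Müller, U. K., and Watson, M. W. (2015), "Nearly Optimal Tests When a Nuisance Parameter Is Present Under the Null Hypothesis," *Econometrica*, 83, 771–811.

Evans, S. N., Hansen, B. B., and Stark, P. B. (2005), "Minimax Expected Measure Confidence Sets for Restricted Location Parameters," *Bernoulli*, 11, 571–590.

Freund, Y., and Schapire, R. E. (1999), "Adaptive Game Playing Using Multiplicative Weights," *Games and Economic Behavior*, 29, 79–103.

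Gibbs, I., and Candès, E. (2021), "Adaptive Conformal Inference Under Distribution Shift," in *Advances in Neural Information Processing Systems*, 34.

Harrison, M. T. (2012), "Conservative Hypothesis Tests and Confidence Intervals Using Importance Sampling," *Biometrika*, 99, 57–69.

Kempthorne, P. J. (1987), "Numerical Specification of Discrete Least Favorable Prior Distributions," *SIAM Journal on Scientific and Statistical Computing*, 8, 171–184.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003), "A Theory of Statistical Models for Monte Carlo Integration," *Journal of the Royal Statistical Society*, Ser. B, 65, 585–618.

Montiel Olea, J. L., and Zubova, E. (2026), "Approximate Minimax Estimation of a Bounded Normal Mean via Stochastic Mirror Ascent," arXiv:2607.05350.

Owen, A., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," *Journal of the American Statistical Association*, 95, 135–143.

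Pratt, J. W. (1961), "Length of Confidence Intervals," *Journal of the American Statistical Association*, 56, 549–567.

Schafer, C. M., and Stark, P. B. (2009), "Constructing Confidence Regions of Optimal Expected Size," *Journal of the American Statistical Association*, 104, 1080–1089.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Zinkevich, M. (2003), "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *Proceedings of the 20th International Conference on Machine Learning*.
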